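\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\dto}{\stackrel{\mathrm d}{\longrightarrow}}

\title{A short proof of asymptotic normality for the random-integration
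test of a linear hypothesis on mean vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Hong, Niu and Bai proved that their random-integration statistic for a
linear hypothesis on high-dimensional mean vectors is asymptotically normal
under the null hypothesis and under local alternatives. We give a short,
self-contained proof of this theorem. When the observations are added one at a
time, each conditional variance is, on its own, nearly deterministic. This
follows from one variance inequality, and it allows the textbook
characteristic-function argument for independent summands to be used directly.
Neither a martingale central limit theorem nor a comparison with Gaussian data
is needed, and four moments suffice.
\end{abstract}

\section{Introduction}

When a data set has more variables than observations, the sample covariance
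matrix is singular and Hotelling's test for means is unavailable. A standard
remedy, developed for two samples by Bai and Saranadasa \cite{BS} and Chen and
Qin \cite{CQ}, is to estimate a squared distance between the means without bias
and to calibrate the estimate by a normal limit. Jiang et al.\ \cite{JWWJZ}
obtained weighted versions of this distance by random integration.

Consider now $q$ independent samples
$\bx_{i1},\dots,\bx_{in_i}\in\mathbb R^p$, $i=1,\dots,q$, with mean vectors
$\bmu_i$ and covariance matrices $\bSig_i$, which may differ. For given
coefficients $\beta_1,\dots,\beta_q$, the problem is to test
\begin{equation}\label{hyp}
\mathrm H_0:\ \bmu:=\sum_{i=1}^q\beta_i\bmu_i=\mathbf 0
\qquad\text{vs.}\qquad \mathrm H_1:\ \bmu\ne\mathbf 0 .
\end{equation}
Unweighted tests for \eqref{hyp} appear in \cite{LHBYZ,ZGZ}. Li, Hong, Niu and
Bai \cite{LHNB} introduced a weighted statistic $T_n$ that includes them, and
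their main theorem is its asymptotic normality. Random integration has also
been applied to more general linear hypotheses \cite{CQP,CZXH}.

Limit theorems of this kind are usually proved in one of two ways. The first,
found in \cite{Hall,CQ,PS} and followed in \cite{LHNB}, applies the martingale
central limit theorem \cite{HH}. Most of the work goes into the variance of the
\emph{sum} of the conditional variances, which requires their covariances at
different times, and into a separate fourth-moment expansion for the Lindeberg
condition. The second, used for one sample by Xu, Zhang and Wu \cite{XZW} and
for two samples by Wang and Xu \cite{WX}, proves an invariance principle that
replaces the data by Gaussian vectors. It then diagonalizes the Gaussian
quadratic form and applies a central limit theorem to the resulting weighted
sum of chi-squared variables. General results on quadratic forms are also
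available: de Jong \cite{dJ} gave a criterion based on the fourth moment of the
whole statistic, and Chatterjee \cite[Proposition 3.1]{Ch} derived a bound for
scalar Rademacher variables from his version of Stein's method.

The proof in this paper rests on one observation. The conditional variance of
the $t$-th increment of $T_n$ is the squared length of a random vector of large
effective dimension, so it concentrates \emph{for each $t$ separately}.
Different times never have to be compared, and the same estimate controls the
third moments of the increments. A one-step recursion for the characteristic
function then gives the normal law. The only limit theorems we use are L\'evy's
continuity theorem and Slutsky's theorem.

The ingredients are classical. The decomposition into increments is the usual
one \cite{Hall,CQ,LHNB}. The variance inequality is a standard fact about
quadratic forms (cf.\ \cite[Proposition A.1]{CZZ}), which we prove again, and
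Chatterjee's argument also bounds the variance of an auxiliary quadratic form.
The recursion goes back to Lindeberg \cite{Lin} and, for dependent summands, to
L\'evy \cite{Levy}. That eighth moments are unnecessary was known for one and
two samples \cite{XZW,WX}. Our contribution is the term-by-term concentration
and the short proof that it permits.

Section~\ref{sec:stat} recalls the statistic, Section~\ref{sec:clt} states the
theorem, and Section~\ref{sec:power} gives its consequences for size and power.
Section~\ref{sec:disc} concludes. Complete proofs are in
Appendix~\ref{app}.

\section{Methodology and main results}

\subsection{Construction of the test statistic}\label{sec:stat}

Let $\boldsymbol\theta\in\mathbb R^p$ be a random vector with independent
coordinates, mean $\boldsymbol\alpha$ and coordinate variances $\omega_k^2>0$.
Random integration measures the departure from $\mathrm H_0$ by
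\[
\E(\boldsymbol\theta^\top\bmu)^2=\bmu^\top\bW\bmu,\qquad
\bW=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)
+\boldsymbol\alpha\boldsymbol\alpha^\top .
\]
The statistic of \cite{LHNB} is the unbiased estimator
\begin{equation}\label{Tn}
T_n=\sum_{i\ne l}\frac{\beta_i\beta_l}{n_in_l}\sum_{j,k}\bx_{ij}^\top\bW\bx_{lk}
+\sum_{i}\frac{\beta_i^2}{n_i(n_i-1)}\sum_{j\ne k}\bx_{ij}^\top\bW\bx_{ik},
\end{equation}
and it is normalized by
\begin{equation}\label{sigma}
\sigma_{n,q}^2
=2\sum_{i\ne l}\frac{\beta_i^2\beta_l^2}{n_in_l}\tr(\bW\bSig_i\bW\bSig_l)
+2\sum_i\frac{\beta_i^4}{n_i(n_i-1)}\tr\{(\bW\bSig_i)^2\}.
\end{equation}
In what follows $\bW$ may be any deterministic symmetric matrix. The number $q$
and the coefficients $\beta_i$ are fixed, while $p$, $\bW$ and the populations
may vary with $n=n_1+\dots+n_q$. A sample with $\beta_i=0$ plays no part in
\eqref{hyp}--\eqref{sigma} and is discarded, so that all $\beta_i\neq0$ (see
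Remark~\ref{rem:zero}).

\subsection{The asymptotic distribution of $T_n$}\label{sec:clt}

The observations follow the factor model
\[
\bx_{ij}=\bmu_i+\bGam_i\bz_{ij},\qquad \bGam_i\bGam_i^\top=\bSig_i,
\]
where $\bGam_i$ is a $p\times m$ matrix and the vectors $\bz_{ij}\in\mathbb R^m$
are independent. For $\kappa\ge3$, call a random vector $\bxi$
\emph{$\kappa$-regular} if its coordinates satisfy $\E\xi_a=0$, $\E\xi_a^2=1$,
$\E\xi_a^4\le\kappa$, and
\begin{equation}\label{factor}
\E\bigl(\xi_{a_1}^{r_1}\cdots\xi_{a_v}^{r_v}\bigr)
=\E\xi_{a_1}^{r_1}\cdots\E\xi_{a_v}^{r_v}
\end{equation}
for distinct $a_1,\dots,a_v$ and positive integers with $r_1+\dots+r_v\le4$.
Stacking independent $\kappa$-regular vectors gives a $\kappa$-regular vector,
because the expectation in \eqref{factor} factors first across the vectors and
then within each of them.

\medskip\noindent\textbf{Assumption A.}
Every $\bz_{ij}$ is $\kappa$-regular, with $\kappa$ independent of $n$.

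\medskip\noindent\textbf{Assumption B.}
$n_i/n\to k_i>0$ for $i=1,\dots,q$.

\medskip\noindent\textbf{Assumption C.}
$\tau:=\tr\{(\sum_i\bW\bSig_i)^2\}$ is positive, and
\[
\delta_n:=\tau^{-2}\max_{i_1,i_2,i_3,i_4}
\bigl|\tr(\bW\bSig_{i_1}\bW\bSig_{i_2}\bW\bSig_{i_3}\bW\bSig_{i_4})\bigr|
\longrightarrow0 .
\]

\noindent\textbf{Assumption D.}
\[
\bmu^\top\bW\Bigl(\sum_i\beta_i^2\bSig_i\Bigr)\bW\bmu
=o\Bigl(n^{-1}\sum_{i,l}\beta_i^2\beta_l^2\tr(\bW\bSig_i\bW\bSig_l)\Bigr).
\]

Assumptions B--D are those of \cite{LHNB}. Assumption A is weaker than its
counterpart there, which requires bounded eighth moments and \eqref{factor} up
to degree eight. The following statement therefore contains the main theorem of
\cite[Section 2.2]{LHNB}. No relation between $p$ and $n$ is imposed.

\begin{theorem}\label{thm}
If Assumptions A--D hold, then, as $n\to\infty$,
\[
\frac{T_n-\bmu^\top\bW\bmu}{\sigma_{n,q}}\dto\mathrm N(0,1).
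\]
\end{theorem}

All the fourth-moment information needed for the proof is contained in the next
lemma.

\begin{lemma}\label{lem}
Let $\bxi$ be $\kappa$-regular, let $\bA$ be a deterministic matrix, and let
$\bR=\bA\bA^\top$ be the covariance matrix of $\bA\bxi$. Then
\[
\E\|\bA\bxi\|^2=\tr\bR,\qquad
\Var\bigl(\|\bA\bxi\|^2\bigr)\le(\kappa-1)\tr(\bR^2).
\]
In particular, $\E(\ba^\top\bxi)^4\le\kappa\|\ba\|^4$ for every deterministic
vector $\ba$.
\end{lemma}

\begin{remark}\label{rem:zero}
The convention $\beta_i\ne0$ is tacit in \cite{LHNB}. It is needed, since
otherwise an unused sample could make Assumption C true. Take $q=2$,
$(\beta_1,\beta_2)=(1,0)$, $n_1=n_2$, centered Gaussian data,
$\bW=\bSig_2=\mathbf I_p$ and $\bSig_1=\operatorname{diag}(1,0,\dots,0)$. Then
$\delta_n=p/(p+3)^2$, and Assumptions A--D hold as $p\to\infty$. But if
$\zeta_j$ is the first coordinate of $\bx_{1j}$, then
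\[
\frac{T_n}{\sigma_{n,q}}
=\frac{(\sum_j\zeta_j)^2-\sum_j\zeta_j^2}{\sqrt{2n_1(n_1-1)}}
\dto\frac{\chi_1^2-1}{\sqrt2}.
\]
\end{remark}

\subsection{The size and power of the test}\label{sec:power}

The test rejects $\mathrm H_0$ when $T_n\ge z_\vartheta\hat\sigma_{n,q}$. Here
$\hat\sigma_{n,q}$ estimates $\sigma_{n,q}$, and $\Phi(z_\vartheta)=1-\vartheta$
for the standard normal distribution function $\Phi$. The choice of estimator,
discussed in \cite{LHNB}, is a separate question from Theorem~\ref{thm}.

\begin{corollary}\label{cor}
If Assumptions A--D hold and $\hat\sigma_{n,q}/\sigma_{n,q}\to1$ in
probability, then
\[
\mathrm P(T_n\ge z_\vartheta\hat\sigma_{n,q})
-\Phi\Bigl(-z_\vartheta+\frac{\bmu^\top\bW\bmu}{\sigma_{n,q}}\Bigr)
\longrightarrow0 .
\]
Under $\mathrm H_0$ the rejection probability thus tends to $\vartheta$.
\end{corollary}

\section{Conclusions and discussions}\label{sec:disc}

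The asymptotic normality of $T_n$ comes down to the estimate \eqref{key} below:
each conditional variance has mean $O(1/n)$ and standard deviation $o(1/n)$.
Assumption C is exactly the trace bound that this estimate calls for, and it is
used as it stands. The argument also yields the explicit error
$O(\delta_n^{1/2}+n^{-1/2})$ for the characteristic function of the quadratic
part of $T_n$ at each fixed point.

The method is specific to the normal limit. When a few eigenvalues dominate,
Assumption C fails and the conditional variances need not concentrate. The
weighted chi-squared limits that then arise are covered, for one and two
samples, by the invariance principles of \cite{XZW,WX}.

\appendix
\section{Proofs of main results}\label{app}

\subsection{Proof of Lemma \ref{lem}}

Put $\bM=\bA^\top\bA$, so that $\tr\bM=\tr\bR$ and $\tr(\bM^2)=\tr(\bR^2)$. We
have
\[
\|\bA\bxi\|^2-\tr\bM
=\sum_aM_{aa}(\xi_a^2-1)+2\sum_{a<b}M_{ab}\,\xi_a\xi_b .
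\]
The variables $\xi_a^2-1$ and $\xi_a\xi_b$ $(a<b)$ are centered and pairwise
uncorrelated. Indeed, this is true for independent coordinates, and by
\eqref{factor} all moments of degree at most four are the same as in that case.
Their variances are at most $\kappa-1$ and $1$, respectively. Since
$\kappa\ge3$,
\[
\Var\bigl(\|\bA\bxi\|^2\bigr)
\le(\kappa-1)\sum_aM_{aa}^2+4\sum_{a<b}M_{ab}^2\le(\kappa-1)\tr(\bM^2).
\]
Taking $\bA=\ba^\top$ gives
$\E(\ba^\top\bxi)^4\le\|\ba\|^4+(\kappa-1)\|\ba\|^4$. \qed

\subsection{Proof of Theorem \ref{thm}}

Write $\sigma=\sigma_{n,q}$. Throughout, $n$ is large and $C$ denotes constants
that do not depend on $n$ or on the index $t$. List all the observations in one
sequence $\bx_t=\bmu_{(t)}+\bGam_{(t)}\bz_t$, $t=1,\dots,n$, where the subscript
$(t)$ refers to the sample containing $\bx_t$. For $s\ne t$, let
$c_{st}=\beta_i^2/\{n_i(n_i-1)\}$ if $\bx_s$ and $\bx_t$ both lie in sample $i$,
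and $c_{st}=\beta_i\beta_l/(n_in_l)$ if they lie in different samples $i$ and
$l$. Then \eqref{Tn} and \eqref{sigma} read
\begin{equation}\label{compact}
T_n=\sum_{s\ne t}c_{st}\,\bx_s^\top\bW\bx_t,\qquad
\sigma^2=4\sum_{s<t}c_{st}^2\tr(\bW\bSig_{(s)}\bW\bSig_{(t)}).
\end{equation}
The numbers $\tr(\bW\bSig_i\bW\bSig_l)=\|\bGam_i^\top\bW\bGam_l\|_F^2$ are
nonnegative and sum to $\tau$. By Assumption B and $\beta_i\ne0$, each has a
coefficient of exact order $n^{-2}$ in \eqref{sigma}. Hence
\begin{equation}\label{orders}
|c_{st}|\le Cn^{-2},\qquad \sigma^{-2}\le Cn^2/\tau .
\end{equation}

\paragraph{Step 1: Centering.}
If $\bx_t$ lies in sample $i$, then
$\sum_{s:\,s\ne t}c_{st}\bmu_{(s)}=(\beta_i/n_i)\bmu$. Expanding $T_n$ in
\eqref{compact} therefore gives
\begin{equation}\label{split}
\frac{T_n-\bmu^\top\bW\bmu}{\sigma}=\sum_{t=1}^n\bz_t^\top\bu_t+\frac{L}{\sigma},
\end{equation}
where
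\[
\bu_t=\frac2\sigma\sum_{s<t}c_{st}\bGam_{(t)}^\top\bW\bGam_{(s)}\bz_s,\qquad
L=2\sum_{i,j}\frac{\beta_i}{n_i}\bmu^\top\bW\bGam_i\bz_{ij}.
\]
By Assumptions B and D,
$\E L^2=4\sum_i(\beta_i^2/n_i)\,\bmu^\top\bW\bSig_i\bW\bmu=o(n^{-2}\tau)$. So
$L/\sigma\to0$ in probability, by \eqref{orders}.

\paragraph{Step 2: Each $\|\bu_t\|^2$ is nearly deterministic.}
The vector $\bu_t$ is a linear image of the $\kappa$-regular vector obtained by
stacking $\bz_1,\dots,\bz_{t-1}$. Its covariance matrix is
\[
\bR_t=\frac4{\sigma^2}\sum_{s<t}c_{st}^2\,
\bGam_{(t)}^\top\bW\bSig_{(s)}\bW\bGam_{(t)} .
\]
Put $d_t=\E\|\bu_t\|^2=\tr\bR_t$. By \eqref{compact} and \eqref{orders},
\begin{equation}\label{dt}
\sum_{t=1}^nd_t=1,\qquad
0\le d_t\le C\,\frac{n^2}{\tau}\cdot n\cdot n^{-4}\,\tau=\frac Cn .
\end{equation}
By Lemma~\ref{lem}, \eqref{orders} and the definition of $\delta_n$,
\begin{align}
\Var\bigl(\|\bu_t\|^2\bigr)\le\kappa\tr(\bR_t^2)
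&=\frac{16\kappa}{\sigma^4}\sum_{r,s<t}c_{rt}^2c_{st}^2
\tr(\bW\bSig_{(r)}\bW\bSig_{(t)}\bW\bSig_{(s)}\bW\bSig_{(t)})\notag\\
&\le C\,\frac{n^4}{\tau^2}\cdot n^2\cdot n^{-8}\,\delta_n\tau^2
=\frac{C\delta_n}{n^2}.\label{key}
\end{align}

\paragraph{Step 3: The recursion.}
Let $D_t=\bz_t^\top\bu_t$ and $S_t=D_1+\dots+D_t$, with $S_0=0$. Given
$\bz_1,\dots,\bz_{t-1}$, both $\bu_t$ and $S_{t-1}$ are fixed, and $D_t$ has
mean $0$, variance $\|\bu_t\|^2$ and, by Lemma~\ref{lem}, fourth moment at most
$\kappa\|\bu_t\|^4$. Thus \eqref{dt} and \eqref{key} give
\[
\E|D_t|^3\le(\E D_t^4)^{3/4}
\le\bigl\{\kappa d_t^2+\kappa\Var(\|\bu_t\|^2)\bigr\}^{3/4}\le Cn^{-3/2}.
\]
Fix $\lambda\in\mathbb R$, allow $C$ to depend on $\lambda$, and put
$\phi_t=\E e^{\ii\lambda S_t}$. Apply $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6$ to
$x=\lambda D_t$ and condition on $\bz_1,\dots,\bz_{t-1}$ to obtain
\[
\Bigl|\phi_t-\E\Bigl[e^{\ii\lambda S_{t-1}}
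\Bigl(1-\frac{\lambda^2}2\|\bu_t\|^2\Bigr)\Bigr]\Bigr|
\le\frac{|\lambda|^3}6\E|D_t|^3 .
\]
Replace $\|\bu_t\|^2$ by its mean $d_t$, and use $|1-y-e^{-y}|\le y^2/2$ for
$y=\lambda^2d_t/2\ge0$. With \eqref{dt} and \eqref{key}, this yields
\[
\bigl|\phi_t-e^{-\lambda^2d_t/2}\phi_{t-1}\bigr|
\le\frac{|\lambda|^3}6\E|D_t|^3
+\frac{\lambda^2}2\sqrt{\Var(\|\bu_t\|^2)}+\frac{\lambda^4d_t^2}8
\le\frac Cn\bigl(n^{-1/2}+\delta_n^{1/2}\bigr).
\]
The factors $e^{-\lambda^2d_t/2}$ are at most $1$ and their product is
$e^{-\lambda^2/2}$. Starting from $\phi_0=1$ and adding the $n$ errors, we get
\[
\bigl|\phi_n-e^{-\lambda^2/2}\bigr|\le C\bigl(n^{-1/2}+\delta_n^{1/2}\bigr),
\]
which tends to $0$ by Assumption C. By L\'evy's continuity theorem,
$S_n\dto\mathrm N(0,1)$. The theorem now follows from \eqref{split} and
Slutsky's theorem. \qed

\subsection{Proof of Corollary \ref{cor}}

Let
$Y_n=(T_n-\bmu^\top\bW\bmu)/\sigma_{n,q}
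-z_\vartheta(\hat\sigma_{n,q}/\sigma_{n,q}-1)$.
By Theorem~\ref{thm} and Slutsky's theorem, $Y_n\dto\mathrm N(0,1)$. Since
$\Phi$ is continuous, $\mathrm P(Y_n\ge y)\to\Phi(-y)$ uniformly in $y$. The
test rejects exactly when $Y_n\ge z_\vartheta-\bmu^\top\bW\bmu/\sigma_{n,q}$.
\qed

\end{document}
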